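# The Optimal Time-Step Condition for Temporal-Difference Learning in the Stochastic Continuous Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy evaluation with linear features for an elliptic diffusion in dimension $d$, from $k$ independent transitions of its Euler scheme. Kobeissi and Bach proved that a corrected TD(0) algorithm has mean squared error $O(1/k)$ when the drift is known and the time steps are square-summable. We determine how far the latter hypothesis can be relaxed. For $C^s$ coefficients and arbitrary time steps with mean $h$, a bias-corrected least-squares TD method has error of order
$$\frac1k+\min\Big(h^2k^{-\frac{8(s-1)}{4s+d}},\;k^{-\frac{8s}{4s+d}}\Big),$$
and no method does better when the steps are equal. Hence the rate $1/k$ is attainable without any decay of the time steps if and only if $d\le 4s$. In that range we also remove the knowledge of the drift: the optimal model-free error is the inverse of the total observation time. Finally, we give the sharp time-step condition for the original algorithm.

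## 1 Introduction

Temporal-difference (TD) learning [20] estimates a value function from observed transitions. When these come from discretizing a stochastic differential equation with step $h$, two errors compete. The variance of the rescaled temporal difference grows like $1/h$, while its bias is of order $h$.

Kobeissi and Bach [11] removed the first difficulty with an additive correction that uses the drift. Their main result, [11, Theorem 4.4], bounds the error of averaged TD(0) by $O(1/k)$ when the time steps satisfy $\sum_i h_i^2<\infty$. It gives $O(k^{-1+\varepsilon})$ when $\sum_{i<k}h_i^2=O(\ln k)$.

The present work deals with the second difficulty. The bias can be estimated from the transitions themselves, and we find the exact accuracy with which this can be done.

### 1.1 Related literature

**Temporal-difference learning.** The analysis in [11] builds on averaging [18] and on the least-squares results of [2]. Its revised version [12] allows a state-dependent diffusion matrix and keeps the same conditions on the steps. It also proves the model-free rate $k^{-2/3}$ for a regularized problem. In discrete time, where no discretization bias arises, [13] obtains the rate $1/k$ independently of the conditioning of the features. Least-squares TD is due to [6].

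**Discretization errors.** High-order Bellman equations and generator approximations are developed in [17, 24, 25], and [16] analyzes least-squares TD along one trajectory. Their guarantees, stated for observations of the exact diffusion, retain a power of the time step. Estimation of the coefficients of an exact diffusion at a fixed sampling interval is studied in [1, 8]. The error on the invariant law of the Euler scheme is expanded in [21]. We represent it through a Poisson equation, as in [15].

**Estimation of functionals.** The exponents in our rate are those for estimating $\int f^2$ and $\int|\nabla f|^2$, which go back to [4]. We borrow the Taylor correction of a pilot estimator by multilinear statistics from [5, 10, 19], and the $\chi^2$ method for mixtures from [9]. Here the functional is nonlocal, and the sampling law depends on both the unknown coefficients and the time step.

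### 1.2 Contributions

Our main results are the upper bound of Theorem 4.3 and the matching lower bound of Theorem 4.5. Under the regularity used in [11, 12], which is $s=4$, they have the following consequences.

- If $d\le16$, the rate $1/k$ is attained for every sequence of steps in $(0,1]$.
- If $d>16$, it is attained when the mean step is $O(k^{-(d-8)/(2d+32)})$. For equal steps, this condition is necessary.

Both regimes of [11] thus have rate $1/k$ in every dimension. Theorem 4.4 treats an unknown drift, and gives the rate $1/k$ at a fixed step when $d\le4s$.

These results use a new and more expensive estimator. For the algorithm of [11] itself, Theorem 4.1 replaces square-summability by the sharp condition $\sum_{i<k}h_i=O(\sqrt k)$.

## 2 Context

### 2.1 The continuous problem

On $\Omega=\mathbb R^d/\mathbb Z^d$, let $dX_t=b(X_t)dt+\sigma(X_t)dW_t$. Put
$$a=\sigma\sigma^\top/2,\qquad c=(a,b),\qquad \mathcal Du=(D^2u,\nabla u).$$
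The generator is $L_cu=c\cdot\mathcal Du$, and $m=m_c$ denotes the invariant density. We write $m(F)=\int mF$. Norms $\|\cdot\|_p$ and brackets $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

For a reward $r$ and a discount rate $\rho>0$, the value function solves $(\rho-L_c)V=r$. It is approximated by $v(x,\theta)=\theta^\top\varphi(x)$, with $\theta\in\mathbb R^{d_\theta}$. The target is the continuous-time TD fixed point
$$\theta^*=H^{-1}y,\qquad H=m\big(\varphi\,(\rho\varphi-L_c\varphi)^\top\big),\qquad y=m(r\varphi).$$
Let $S=(H+H^\top)/2$. Since $m(L_c(v^2))=0$,
$$|\theta|_S^2:=\theta^\top S\theta=m(\rho v^2+\nabla v^\top a\nabla v).$$
The error is $\mathcal E(\theta)=|\theta-\theta^*|_S^2$, which is the quantity bounded in the proof of [11, Theorem 4.4].

### 2.2 Assumptions and observations

Fix an integer $s\ge4$ and $\Lambda\ge2$. The $C^s$ norm is the maximum over entries and derivatives.

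- **H1** The features are linearly independent and $C^{s+2}$. The reward is known and $C^s$.
- **H2** The coefficients belong to $\mathcal C=\{c:\|c\|_{C^s}\le\Lambda,\ a\succeq\Lambda^{-1}I\}$.
- **H3** The steps $h_i\in(0,1]$ are deterministic. The pairs $(X_i,X_i')_{0\le i<k}$ are independent, with
$$X_i\sim\mu_{h_i},\qquad X_i'=X_i+h_ib(X_i)+\zeta_i,\qquad \zeta_i=\sqrt{h_i}\,\sigma(X_i)\xi_i.$$
Here $\xi_i$ is standard Gaussian and independent of $X_i$, and $\mu_h$ is the invariant density of the Euler kernel $P_h$. Increments are observed in $\mathbb R^d$.

These assumptions hold throughout. With $s=4$ and constant $\sigma$, they are the setting of the proofs in [11].

We set $T_k=\sum_{i<k}h_i$ and $\bar h=T_k/k$. Unless stated otherwise, constants $C$ depend only on $d,s,\Lambda,\rho,r$ and the span of the features. They do not depend on the basis of that span, hence not on the smallest eigenvalue of $S$.

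### 2.3 The corrected temporal difference

The algorithm of [11] is
$$\theta_{i+1}=\theta_i-\gamma\,\delta_i(\theta_i)\varphi(X_i),\qquad \bar\theta_k=\frac1k\sum_{i<k}\theta_i,\tag{TD0}$$
where, for $v=v(\cdot,\theta)$,
$$\delta_i(\theta)=h_i^{-1}\big(v(X_i)-e^{-\rho h_i}v(X_i')+\zeta_i\cdot\nabla v(X_i)\big)-r(X_i).$$
We also use the leading term of its Taylor expansion,
$$\delta_i^0(\theta)=\rho v(X_i)-c_i\cdot\mathcal Dv(X_i)-r(X_i),\qquad c_i=\Big(\frac{\zeta_i\zeta_i^\top}{2h_i},\,b(X_i)\Big).$$
A similar use of increments appears in [25]. Since $\mathbb E[c_i|X_i]=c(X_i)$, the only bias of $\delta_i^0\varphi(X_i)$ comes from sampling $\mu_{h_i}$ instead of $m$.

## 3 The bias of the temporal difference

The lemmas of this section are proved in Appendix B.

### 3.1 Short review of the Poisson equation

Let $\vartheta$ be smooth and radial, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $\Pi_N$ be the Fourier multiplier $\vartheta(\nu/N)$, for frequencies $\nu\in2\pi\mathbb Z^d$. It is bounded on every $L^p$, uniformly in $N$. For $t>0$, the norm of the Besov space $B^t_{p,\infty}$ is
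$$\|g\|_{t,p}=\|g\|_p+\sup_{N\ge1}N^t\|(1-\Pi_N)g\|_p .$$
We use three standard facts [3, 22]. The space $B^1_{p,\infty}$ is a real interpolation space between $L^p$ and $W^{2,p}$. We have $\|g\|_{t+1,p}\asymp\|g\|_p+\|\nabla g\|_{t,p}$. Composition with a smooth map preserves bounded sets of $B^t_{\infty,\infty}$.

Moreover, for $1/p=1/p_1+1/p_2$,
$$\|fg\|_{t,p}\le C\big(\|f\|_{t,p_1}\|g\|_{p_2}+\|f\|_{p_1}\|g\|_{t,p_2}\big),\tag{1}$$
$$|\langle(1-\Pi_N)f,g\rangle|\le CN^{-s}\|(1-\Pi_N)f\|_2\,\|g\|_{s,2}.\tag{2}$$
These follow because $1-\Pi_N$ annihilates $\Pi_{N/4}f\,\Pi_{N/4}g$ and $\Pi_{N/2}g$, respectively.

Define $G_cg=\mathcal Du$, where $L_cu=g-m_c(g)$ and $\int u=0$. Let $G_c^*$ be its adjoint.

**Lemma 3.1.** *Assume $\|c\|_{s,\infty}\le K$ and $a\succeq K^{-1}I$. Then $m_c$ is bounded above and away from zero. For $1<p<\infty$, the operators $G_c$ and $G_c^*$ are bounded on $L^p$ and on $B^s_{p,\infty}$. The bounds depend only on $d,s,p,K$. For two such coefficients,*
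$$G_{c'}g-G_cg=-G_{c'}\big((c'-c)\cdot G_cg\big).\tag{3}$$

### 3.2 An observable representation of the bias

Let $w_h\in L^2$ be the zero-mean function defined by $\langle w_h,\Delta u\rangle=-\mu_h(L_cu)$ for all $u\in H^2$. If $L_cu=F-m(F)$, then
$$m(F)=\mu_h(F)+\langle w_h,\Delta u\rangle.\tag{4}$$

**Lemma 3.2.** *For $c\in\mathcal C$, $h\in(0,1]$ and $N\ge1$,*
$$\|\mu_h\|_{s,\infty}\le C,\qquad \mu_h\ge C^{-1},\qquad \|\mu_h-m\|_2\le Ch,$$
$$\|(\Pi_N-\Pi_{N/2})w_h\|_\infty\le C\min(hN^2,1)\,N^{-s}.\tag{5}$$

When the drift is known, $w_h$ can be observed with a noise that has the same small factor as in (5). Set
$$B_i(u)=\frac{u(X_i')+u(X_i'-2\zeta_i)-2u(X_i)}{2h_i}-c_i\cdot\mathcal Du(X_i).$$
We use the convention that $\Delta^{-1}$ vanishes on constants.

**Lemma 3.3.** *For smooth $u$, we have $\mathbb EB_i(u)=\langle w_{h_i},\Delta u\rangle$. For $2\le p<\infty$ and $N\ge1$,*
$$\big(\mathbb E|B_i(\Delta^{-1}\Pi_Ng)|^p\big)^{1/p}\le C_p\min(h_iN^2,1)\,\|g\|_p .$$

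## 4 Linear setting

### 4.1 The averaging method without bias correction

We first describe what (TD0) achieves.

**Theorem 4.1.** *There exist $h_*,R>0$ such that, if $\gamma\le R^{-2}$ and $h_i\le h_*$ for all $i\ge i_0$, then*
$$\mathbb E\,\mathcal E(\bar\theta_k)\le C\Big(\frac{|\theta_0-\theta^*|^2}{\gamma k}+\frac1k+\bar h^2\Big),$$
*where $C$ also depends on $i_0$.*

Since $\bar h^2\le k^{-1}\sum_{i<k}h_i^2$, this recovers the first regime of [11] and improves the second to $\ln(k)/k$.

The term $\bar h^2$ cannot be removed for this algorithm. Take $\varphi=r=1$, $\theta_0=\theta^*=1/\rho$ and $\gamma\rho\le1$. With $\rho_i=(1-e^{-\rho h_i})/h_i$, induction gives
$$\theta_{i+1}-\theta^*=(1-\gamma\rho_i)(\theta_i-\theta^*)+\gamma(1-\rho_i/\rho)\ge\gamma h_i/C.$$
Thus the rate $1/k$ requires $T_k=O(\sqrt k)$.

### 4.2 The bias-corrected method

From now on we use an $L^2$-orthonormal basis of the span of the features. Then $\|H^{-1}\|+\|S\|\le C$, and $|\theta^*|\le M_0$ for a known $M_0$. Given estimates of $H$ and $y$, we return
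$$\hat\theta\in\operatorname*{argmin}_{|\theta|\le M_0}|\hat H\theta-\hat y|.\tag{6}$$

Each entry of $H$ or $y$ has the form $m_c(F_c)$, where $F_c=F_0+c\cdot\chi$ and $F_0,\chi$ are known $C^s$ functions. Fix an entry, and let $u_c$ solve $L_cu_c=F_c-m_c(F_c)$.

Let $f=(f_0,f_1,f_2,f_3)$ be a function whose components are a scalar, a vector, a symmetric matrix and a scalar. We need two functionals, for the model-based and model-free cases respectively:
$$c(f)=\Big(\frac{f_2}{f_0},\frac{f_1}{f_0}\Big),\qquad\Psi(f)=\langle f_3,\Delta u_{c(f)}\rangle,\tag{MB}$$
$$c(f)=\Big(\frac{f_2}{f_0}-\frac{f_3f_1f_1^\top}{2f_0^3},\frac{f_1}{f_0}\Big),\qquad\Psi(f)=m_{c(f)}(F_{c(f)}).\tag{MF}$$
In either case, let $a(f)$ be the first component of $c(f)$, and put
$$\mathcal F_K=\{f:\|f\|_{s,\infty}\le K,\ f_0\ge K^{-1},\ a(f)\succeq K^{-1}I\}.$$

Suppose that we observe independent random linear forms $Y_i$, with known weights $t_i\in(0,1]$, such that for all $p\ge2$,
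$$\mathbb EY_i(g)=t_i\langle f^{(i)},g\rangle,\qquad\|f^{(i)}\|_\infty\le K,\qquad\mathbb E|Y_i(g)|^p\le C_pt_i\|g\|_p^p.\tag{7}$$
Set $n=\sum_it_i$, $f=n^{-1}\sum_it_if^{(i)}$, and
$$\beta=\min\Big(\frac12,\frac{4s}{4s+d}\Big),\qquad N_0=n^{(1-\beta)/d},\qquad N_2=N_0^2,\qquad N_3=N_0^{3/2}.$$

Assign the indices independently and uniformly to four groups $I_0,\dots,I_3$, and let $Z_l=\frac4n\sum_{i\in I_l}Y_i$. Let $\hat f$ be a point of the compact set $\mathcal F_K$ nearest to $\Pi_{N_0}Z_0$ in the uniform norm. Identifying functions with linear forms, define
$$\hat\Psi=\Psi(\hat f)+(Z_1-\hat f)(\nabla\Psi(\hat f))+\sum_{j=2}^3\frac1{j!}D^j\Psi(\hat f)\big[\Pi_{N_j}(Z_1-\hat f),\dots,\Pi_{N_j}(Z_j-\hat f)\big].$$
The $L^2$ gradient $\nabla\Psi$ is computed in the proof of Lemma B.1.

**Proposition 4.2.** *If (7) holds, $n\ge1$ and $f\in\mathcal F_K$, then $\mathbb E|\hat\Psi-\Psi(f)|^2\le Cn^{-2\beta}$. Here $C$ also depends on the constants in (7).*

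Assume now that $b$ is known. Discard the observations with $h_i>2\bar h$, which leaves $n\ge k/2$ of them. Take $t_i=1$, $\lambda=\min(\bar hN_2^2,1)$, and
$$Y_i(g)=g_0(X_i)+c_i\cdot(g_2,g_1)(X_i)+\lambda^{-1}B_i(\Delta^{-1}\Pi_{N_2}g_3).\tag{8}$$
Using (MB), with $K$ large enough in terms of $d,s,\Lambda$, estimate the entry $m_c(F_c)$ by
$$\frac1n\sum_i\big(F_0(X_i)+c_i\cdot\chi(X_i)\big)+\lambda\hat\Psi.\tag{9}$$
The first term gives the least-squares TD equation $\sum_i\delta_i^0(\theta)\varphi(X_i)=0$. The second is the bias correction.

**Theorem 4.3.** *For every $c\in\mathcal C$, $k\ge1$ and sequence of steps, the estimator defined by (6) and (9) satisfies*
$$\mathbb E\,\mathcal E(\hat\theta)\le C\,\mathfrak R(k,\bar h),\qquad\mathfrak R(k,h):=\frac1k+\min\Big(h^2k^{-\frac{8(s-1)}{4s+d}},\,k^{-\frac{8s}{4s+d}}\Big).$$

### 4.3 The model-free alternative

If $b$ is unknown, keep all observations. With $D_i=X_i'-X_i$, take
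$$t_i=h_i,\qquad Y_i(g)=\big(h_i,\ D_i,\ \tfrac12D_iD_i^\top,\ h_i^2\big)\cdot g(X_i).\tag{10}$$
Estimate each entry by $\hat\Psi$, using (MF), and apply (6).

**Theorem 4.4.** *For $c\in\mathcal C$ and $T_k\ge1$, this estimator satisfies*
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(T_k^{-1}+T_k^{-\frac{8s}{4s+d}}\Big).$$
*The bound also holds for offline observations, where each $\mu_{h_i}$ in **H3** is replaced by any density bounded below by $\Lambda^{-1}$ and with $C^s$ norm at most $\Lambda$.*

### 4.4 Lower bounds

**Theorem 4.5.** *In each statement below, there are trigonometric features and rewards, independent of $k$ and of the steps, for which every estimator $\hat\theta$ satisfies the bound.*

*(i) If $b=0$ is known and all steps equal $h\in(0,1]$, then*
$$\sup_{a:\,(a,0)\in\mathcal C}\mathbb E\,\mathcal E(\hat\theta)\ge C^{-1}\mathfrak R(k,h).$$

*(ii) If the drift is unknown and $T_k\ge1$, then $\sup_{c\in\mathcal C}\mathbb E\,\mathcal E(\hat\theta)\ge(CT_k)^{-1}$.*

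The constant in (i) does not depend on $h$, so $h$ may vary with $k$. Theorem 4.3 is therefore the best possible bound in terms of $k$ and $\bar h$. Theorem 4.4 is optimal for every sequence of steps when $d\le4s$, and in every dimension when the step is fixed.

### 4.5 Discussion

The second term of $\mathfrak R$ comes from the dependence of $\sigma$ on the state. If $b$ is known and $\sigma$ is known to be constant, the mean of the $\zeta_i\zeta_i^\top/(2h_i)$ estimates $a$ with squared error $C/k$. Identity (3) implies that $\theta^*$ is Lipschitz in $a$. Projecting this mean on the admissible matrices and plugging it in then gives the rate $1/k$, for all steps and dimensions.

Theorems 4.3 and 4.4 are statistical results. Their estimators work in batch, use $s$ and $\Lambda$, and solve elliptic equations, so they are much more expensive than (TD0). They also rely on Euler observations, and we make no claim for observations of the exact diffusion. Finally, Theorem 4.5(i) does not exclude faster rates for deliberately unequal steps, which permit extrapolation [21].

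## 5 Conclusion

The square-summability condition of [11] can be weakened in every dimension. For the original algorithm, the right condition is $\bar h=O(k^{-1/2})$. After bias correction, no condition is needed when $d\le4s$. Otherwise, the optimal condition in terms of the mean step is $\bar h=O(k^{-1/2+4(s-1)/(4s+d)})$. Attaining these rates at a cost comparable to that of TD(0) remains open.

## References

[1] G. S. Alberti, D. Barnes, A. Jambhale, and R. Nickl. On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393, 2024.

[2] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26, 2013.

[3] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[4] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

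[5] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

[6] S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[8] E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, 32, 2004.

[9] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 1996.

[11] Z. Kobeissi and F. Bach. On a variance-reduction correction for temporal-difference learning in the stochastic continuous setting. Preprint, 2022.

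[12] Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960, revised version, 2023.

[13] Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM Journal on Numerical Analysis*, 48, 2010.

[16] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

[17] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

[18] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

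[19] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

[20] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[21] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8, 1990.

[22] H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] Y. Zheng et al. Beyond Bellman: high-order generator regression for continuous-time policy evaluation. arXiv:2604.18972, 2026.

[25] Y. Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535, 2024.

# A Proof of the main results

## A.1 Proof of Theorem 4.1

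Write $\delta_i(\theta)\varphi(X_i)=H_i\theta-y_i$. Equivalence of norms on the span of the features gives $\|v(\cdot,\theta)\|_{C^4}\le C|\theta|_S$, and hence $|\varphi(x)|_{S^{-1}}\le C$. Taylor's formula gives
$$|\delta_i+r(X_i)|\le C\|v\|_{C^2}(1+|\xi_i|^2),\qquad\big|\mathbb E[\delta_i|X_i]-(\rho v-L_cv-r)(X_i)\big|\le Ch_i\|v\|_{C^4}.$$
Together with $\|\mu_h-m\|_2\le Ch$, this yields a constant $K\ge1$ such that
$$\max\big(\mathbb E|H_i\theta|^2_{S^{-1}},|H\theta|^2_{S^{-1}}\big)\le K|\theta|_S^2,\qquad\mathbb E|y_i|^2_{S^{-1}}\le K,$$
$$|(\mathbb EH_i-H)\theta|_{S^{-1}}\le Kh_i|\theta|_S,\qquad|\mathbb Ey_i-y|_{S^{-1}}\le Kh_i.$$
Also $K_1:=1+|\theta^*|_S\le C$, because $|\theta^*|_S^2=m(rv(\cdot,\theta^*))$.

Take $h_*=1/(8Kd_\theta)$. Since $\|S\|\le C\|\varphi\|_2^2$, we can take $R^2=C\|\varphi\|_2^2$ so that $\gamma\|S\|\le1/(32Kd_\theta)$.

*First step: the deterministic recursion.* Let $Q=I-\gamma H$. Then $|Qx|^2\le|x|^2-\gamma|x|_S^2$, and the same holds for $Q^\top$. Telescoping gives
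$$\sum_j\gamma\|S^{1/2}Q^j\|_F^2\le d_\theta,\qquad\sum_j\gamma\|Q^jS^{1/2}\|_F^2\le d_\theta.$$
Set $\kappa_j=\gamma\|S^{1/2}Q^jS^{1/2}\|\le\gamma\|S\|$. Writing $Q^j=Q^{\lceil j/2\rceil}Q^{\lfloor j/2\rfloor}$ and using Cauchy–Schwarz, we get
$$\sum_j\kappa_j\le2d_\theta,\qquad\sum_j\kappa_j^2\le\frac1{16K}.$$

*Second step: the initial condition.* Split $\theta_i-\theta^*=\eta_i'+\eta_i$, where $\eta_0'=\theta_0-\theta^*$ and $\eta_{i+1}'=(I-\gamma H_i)\eta_i'$. We always have $\mathbb E|\eta'_{i+1}|^2\le4\,\mathbb E|\eta_i'|^2$. For $i\ge i_0$,
$$\mathbb E|\eta'_{i+1}|^2\le\mathbb E|\eta_i'|^2-\gamma(2-2Kh_i-\gamma\|S\|K)\,\mathbb E|\eta_i'|_S^2\le\mathbb E|\eta_i'|^2-\gamma\,\mathbb E|\eta_i'|_S^2.$$
Hence $\sum_i\mathbb E|\eta_i'|_S^2\le C|\eta_0'|^2/\gamma$. Jensen's inequality gives the first term of the theorem.

*Third step: noise and bias.* We have $\eta_0=0$ and $\eta_{i+1}=Q\eta_i-\gamma(\epsilon_i+\beta_i)$, where
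$$\beta_i=(\mathbb EH_i-H)(\theta^*+\eta_i)-(\mathbb Ey_i-y)$$
and the $\epsilon_i$ are martingale differences. Let $x_i^2=\mathbb E|\eta_i|_S^2$. The root mean square $S^{-1}$-norms of $\epsilon_i$ and $\beta_i$ are at most $\sqrt K(K_1+x_i)$ and $Kh_i(K_1+x_i)$. Unrolling the recursion gives
$$x_n\le\frac14\Big(K_1+\max_{i<n}x_i\Big)+\sum_{i<n}\kappa_{n-1-i}Kh_i(K_1+x_i).$$
This first bounds $x_0,\dots,x_{i_0}$. It then gives $x_n\le C+\frac12\max_{i<n}x_i$, so $\sup_nx_n\le C$.

Finally,
$$\sum_{i<k}\eta_i=-\sum_{i\le k-2}\Big(\sum_{j\le k-2-i}\gamma Q^j\Big)(\epsilon_i+\beta_i).$$
Each inner sum has norm at most $2d_\theta$ from $|\cdot|_{S^{-1}}$ to $|\cdot|_S$. The root mean square $S$-norm of the left side is therefore at most $C(\sqrt k+T_k)$. □

## A.2 Proof of Proposition 4.2

The definition of $\beta$ implies $N_0^{-s}\le n^{-\beta/4}$. Put $q=f-\hat f$, so that $\|q\|_{s,\infty}\le2K$.

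*First step: the pilot.* The kernel of $\Pi_N$ has $L^p$ norm at most $CN^{d(1-1/p)}$. Rosenthal's inequality and (7) give, for every $x$,
$$\mathbb E|\Pi_{N_0}(Z_0-f)(x)|^p\le C_p\big((N_0^d/n)^{p/2}+(N_0^d/n)^{p-1}\big)\le C_pn^{-p\beta/2}.$$
Take $p=4/\beta\ge8$. Bernstein's inequality gives $\|g\|_\infty\le CN_0^{d/p}\|g\|_p$ for $g$ in the range of $\Pi_{N_0}$, and $N_0^{d/p}\le n^{\beta/4}$. Since $\|q\|_\infty\le2\|\Pi_{N_0}Z_0-f\|_\infty$, we obtain
$$(\mathbb E\|q\|_\infty^8)^{1/8}\le Cn^{-\beta/4}.\tag{11}$$

Condition from now on on the groups and on $Z_0$. Then $Z_1,Z_2,Z_3$ are independent, with means $f^l=\frac4n\sum_{i\in I_l}t_if^{(i)}$, and $\operatorname{Var}Z_l(g)\le C\|g\|_2^2/n$. We have $\|f^l\|_\infty\le4K$. Averaging over the groups gives $\mathbb E\|f^l-f\|_2^2\le C/n$.

*Second step: the variance.* The linear term of $\hat\Psi$ has variance at most $C/n$.

For $j=2,3$, decompose each argument of $D^j\Psi(\hat f)$ into its mean, which is uniformly bounded, and its centered part. Consider a resulting term with $i\ge1$ centered arguments. By independence, its second moment is at most $(C/n)^i$ times the squared Hilbert–Schmidt norm of the corresponding $i$-linear form, restricted to frequencies $|\nu|\le2N_j$.

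Compute this norm in the real trigonometric basis, which has $O(N_j^d)$ uniformly bounded elements. Bessel's inequality in one argument and the first bound of Lemma B.1 show that its square is at most $CN_j^{d(i-1)}$. The conditional variance of $\hat\Psi$ is thus at most
$$C\big(n^{-1}+N_2^dn^{-2}+N_3^{2d}n^{-3}\big)=C\big(n^{-1}+n^{-2\beta}+n^{-3\beta}\big)\le Cn^{-2\beta}.$$

*Third step: the bias.* The conditional mean of $\hat\Psi$ is obtained by replacing $Z_l$ with $f^l$. By Lemma B.1 and the symmetry of $D^j\Psi$, further replacing each $f^l$ with $f$ costs at most $C\sum_l\|f^l-f\|_2$.

Next, $D^j\Psi[q,\dots,q]-D^j\Psi[\Pi_{N_j}q,\dots,\Pi_{N_j}q]$ is a sum of $j$ terms $\langle(1-\Pi_{N_j})q,g\rangle$. In each, $g$ is $D^{j-1}\nabla\Psi(\hat f)$ evaluated at copies of $q$ and $\Pi_{N_j}q$. Lemma B.1 gives $\|g\|_{s,2}\le C\|q\|_\infty^{j-2}$. By (2), removing the cutoffs therefore costs at most $C(N_2^{-2s}+N_3^{-2s}\|q\|_\infty)$.

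What remains is the third-order Taylor polynomial of $\Psi$ at $\hat f$. It differs from $\Psi(f)$ by at most $C\|q\|_\infty^4$. Indeed, if $\|q\|_\infty$ is below a small constant, the segment $[\hat f,f]$ lies in $\mathcal F_{2K}$ and Lemma B.1 bounds the fourth derivative. Otherwise the claim holds because all terms are bounded.

The conditional bias is consequently at most
$$C\Big(\sum_l\|f^l-f\|_2+N_0^{-4s}+N_0^{-3s}\|q\|_\infty+\|q\|_\infty^4\Big).$$
By (11), its mean square is at most $Cn^{-2\beta}$. □

## A.3 Proof of Theorems 4.3 and 4.4

Definition (6) implies
$$|H(\hat\theta-\theta^*)|\le2\big(M_0\|\hat H-H\|+|\hat y-y|\big).$$
It thus suffices to bound the mean squared error of each entry.

*Known drift.* By Lemma 3.3, the forms (8) have means
$$f^{(i)}=\big(\mu_{h_i},\ \mu_{h_i}b,\ \mu_{h_i}a,\ \lambda^{-1}\Pi_{N_2}w_{h_i}\big).$$
For the retained observations and $N\le4N_2$, we have $\min(h_iN^2,1)\le32\lambda$. The blocks with $N>4N_2$ are annihilated by $\Pi_{N_2}$. Lemma 3.2 and (1) therefore give $\|f^{(i)}\|_{s,\infty}\le C$. Lemmas 3.2 and 3.3 give the moment bounds in (7). Moreover $c(f)=c$, so $f\in\mathcal F_K$ for $K$ large enough.

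Let $\bar\mu$ and $\bar w$ be the averages of $\mu_{h_i}$ and $w_{h_i}$ over the retained indices. By (4),
$$m(F_c)=\bar\mu(F_c)+\lambda\Psi(f)+\langle(1-\Pi_{N_2})\bar w,\Delta u_c\rangle.$$
The empirical mean in (9) estimates the first term with squared error $C/n$. Proposition 4.2 gives the squared error $C\lambda^2n^{-2\beta}$ for the second.

For the third, summing (5) over $N=2^lN_2$, $l\ge1$, gives $\|(1-\Pi_{N_2})\bar w\|_2\le C\lambda N_2^{-s}$. By (2) and Lemma 3.1, this term is at most $C\lambda N_2^{-2s}\le C\lambda n^{-\beta}$ in absolute value.

The total is $C(n^{-1}+\lambda^2n^{-2\beta})$. If $d\le4s$, this is at most $C/k$. Otherwise $N_2=n^{2/(4s+d)}$, and it is at most $C\mathfrak R(k,\bar h)$.

*Unknown drift.* The forms (10) have
$$f^{(i)}=\mu_{h_i}\,\big(1,\ b,\ a+\tfrac12h_ibb^\top,\ h_i\big),$$
so $c(f)=c$ for the map in (MF). For $p\ge2$, we have $\mathbb E[|D_i|^p|X_i]\le C_ph_i$. Hence (7) holds and $f\in\mathcal F_K$, by Lemma 3.2 or by the assumption on the offline densities. Proposition 4.2 with $n=T_k$ concludes the proof. □

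## A.4 Proof of Theorem 4.5

We use Le Cam's method, for two points and for two priors [23, Chapter 2].

For (ii), take $\varphi=(\cos2\pi x_1,\sin2\pi x_1)$, $r=\cos2\pi x_1$, $a=I$ and $b=te_1$. All invariant laws are uniform, and
$$v(x,\theta^*)=\operatorname{Re}\frac{e^{2\pi ix_1}}{\rho+4\pi^2-2\pi it}.$$
For $t=0$ and $t=T_k^{-1/2}$, the Kullback–Leibler divergence between the samples is $1/4$. The targets are at distance at least $T_k^{-1/2}/C$, which proves (ii).

For (i), take $\varphi=r=\sqrt2\cos2\pi x_1$ and $a=I+\alpha e_1e_1^\top$, with $\|\alpha\|_{C^s}\le1/10$. Then
$$\theta^*=\frac1{\rho+4\pi^2(1+J)},\qquad J=\frac{m(\alpha\varphi^2)}{m(\varphi^2)}.$$
It suffices to bound the risk of estimating $J$ from below.

The constant functions $\alpha=0$ and $\alpha=1/(10\sqrt k)$ give samples at bounded divergence, hence the lower bound $1/(Ck)$. We may therefore assume that $d>4s$ and that $k$ is large. Set
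$$N=\lceil k^{2/(4s+d)}\rceil\ge3,\qquad\varepsilon=\kappa N^{-s},\qquad\lambda=\min(hN^2,1).$$
We will choose a large integer $M$, and then a small constant $\kappa$. The goal is a lower bound of order $\lambda^2\varepsilon^4$, so we may also assume $\lambda\varepsilon^2\ge k^{-1/2}$. Since $N^d\ge k$,
$$k^2\varepsilon^4N^{-d}\le\kappa^4,\qquad\varepsilon N^{-d/2}\le\lambda\varepsilon^3.\tag{12}$$
Until the last step, constants may depend on $M$, but not on $\kappa$.

*First step: the invariant densities.* Write $\mu=\mu_h$ and $z=h|\nu|^2$. Define Fourier multipliers, all vanishing at $\nu=0$, by
$$\mathcal R=\frac{\nu_1^2}{|\nu|^2},\qquad\mathcal M_n=\frac{(-h\nu_1^2)^n}{n!\,(e^z-1)},\qquad\mathcal Q=\mathcal M_1+\mathcal R=\frac{\nu_1^2}{|\nu|^2}\Big(1-\frac z{e^z-1}\Big).$$
The invariance equations are $\hat\mu(\nu)=\int\mu(x)e^{-i\nu\cdot x-z-h\nu_1^2\alpha(x)}dx$ and $\Delta m+\partial_1^2(\alpha m)=0$. They read
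$$\mu=1+\sum_{n\ge1}\mathcal M_n(\alpha^n\mu),\qquad m=1-\mathcal R(\alpha m).\tag{13}$$
All these symbols are bounded by $1$. Moreover $|\mathcal M_n|\le\min(z,1)$ for $n\ge2$, and $1-z/(e^z-1)\asymp\min(z,1)$.

*Second step: two priors with the same mean observation law.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and an integer $s'>s+d/2$. The space $\mathsf H=H^{s'}((0,1)^d)$ is a Banach algebra embedded in $C^s$.

Let $U:\mathbb R/2\pi\mathbb Z\to\mathsf H$ be continuous, with uniform norm $\|U\|\le1$. Take independent uniform phases $\omega_j$, for $j\in\{0,\dots,N-1\}^d$. For $l\in\{1,2\}$ and $y\in[0,1)^d$, put
$$\alpha_\omega\Big(\frac{j+y}N\Big)=\varepsilon\psi(y)\cos\big(2\pi My_l+\omega_j+U(\omega_j)(y)\big).$$
Then $\|\alpha_\omega\|_{C^s}\le C\kappa\le1/10$. We now choose $U$, separately for each $l$.

Consider the norm
$$\|g\|_*^2=N^{-d}\sum_j\|g((j+\cdot)/N)\|_{\mathsf H}^2=\sum_{|\mathbf n|\le s'}N^{-2|\mathbf n|}\|\partial^{\mathbf n}g\|_2^2 .$$
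The multipliers above are contractions for this norm. Multiplication by $\alpha_\omega$ has norm at most $C\varepsilon$, and is $C\varepsilon$-Lipschitz in $U$. Solving (13) by a Neumann series gives
$$\|\mu_\omega-1\|_*\le C\varepsilon,\qquad\|\mu_\omega^U-\mu_\omega^{U'}\|_*\le C\varepsilon\|U-U'\|.\tag{14}$$

The prior is invariant under translations by $N^{-1}\mathbb Z^d$. Hence
$$W(\phi)=\mathbb E\big[\mu_\omega((j+\cdot)/N)\,\big|\,\omega_j=\phi\big]$$
does not depend on $j$. By this invariance, Jensen's inequality and (14), $W-1$ has norm at most $C\varepsilon$ in $L^2(d\phi;\mathsf H)$ and is $C\varepsilon$-Lipschitz in $U$. In particular, the average $\bar W$ of $W$ over $\phi$ is invertible in $\mathsf H$ and takes values in $[1/2,2]$.

For small $\kappa$, the map
$$U\longmapsto\Big(\phi\mapsto\int_0^\phi\big(W(t)/\bar W-1\big)dt\Big)$$
is therefore a contraction of the unit ball. Let $U$ be its fixed point. It satisfies $\|U\|\le C\varepsilon$.

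The argument of the cosine now has derivative $W/\bar W$ with respect to $\omega_j$, and increases by $2\pi$ over a period. For $x=(j+y)/N$ and continuous $g$, a change of variables gives
$$\mathbb E\big[\mu_\omega(x)g(\alpha_\omega(x))\big]=\bar W(y)\,\frac1{2\pi}\int_0^{2\pi}g(\varepsilon\psi(y)\cos t)\,dt.\tag{15}$$

Let $\mathbb P_\omega$ be the law of one observation, and let $\bar{\mathbb P}=\mathbb E\mathbb P_\omega$. By (15), the conditional law of the increment given $X$ under $\bar{\mathbb P}$ does not depend on $l$. The density $\mathbb E\mu_\omega$ is invariant for the resulting kernel, because $X$ and $X'$ have the same law on $\Omega$. This kernel has a positive density, so its invariant law is unique. Thus $\bar{\mathbb P}$, $\bar W$ and both sides of (15) are the same for $l=1$ and $l=2$.

*Third step: the priors cannot be distinguished.* Lemma 3.2 gives $\mu_\omega\le C$, and hence $W\le C$. Using (13) for the first inequality below, we get
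$$\|\mu_\omega-\mu_{\omega'}\|_2\le C\|\alpha_\omega-\alpha_{\omega'}\|_2\le C\varepsilon N^{-d/2}|\omega-\omega'|,\tag{16}$$
where $|\cdot|$ is the Euclidean distance on the product of circles.

Let $\Gamma_t$ be the centered Gaussian density with covariance $2h(I+te_1e_1^\top)$. For $|t|\le1/10$, we have $\Gamma_t\ge\Gamma_{-1/10}/C$ and
$$\int\frac{\Gamma_t^2+(\partial_t\Gamma_t)^2}{\Gamma_{-1/10}}\le C.$$
These bounds are independent of $h$ by scaling. With (16) and $\bar W\ge1/2$, they show that $g_\omega=d\mathbb P_\omega/d\bar{\mathbb P}-1$ is $C\varepsilon N^{-d/2}$-Lipschitz in $\omega$, with values in $L^2(\bar{\mathbb P})$. Its mean is zero and the phase space has diameter $\pi N^{d/2}$, so $\|g_\omega\|_{L^2(\bar{\mathbb P})}\le C\varepsilon$.

Every $L$-Lipschitz function $A$ of the phases satisfies
$$\mathbb Ee^{A-\mathbb EA}\le e^{CL^2}.\tag{17}$$
This is Gaussian concentration [14], since each phase is a Lipschitz image of a Gaussian variable. Apply it conditionally on an independent copy $\omega'$:
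$$1+\chi^2\big(\mathbb E\mathbb P_\omega^{\otimes k},\bar{\mathbb P}^{\otimes k}\big)=\mathbb E\big(1+\langle g_\omega,g_{\omega'}\rangle_{\bar{\mathbb P}}\big)^k\le e^{Ck^2\varepsilon^4N^{-d}}\le e^{C\kappa^4}.$$
For small $\kappa$, the two mixtures are thus within total variation distance $1/4$.

*Fourth step: expansion of the target.* The operators $\mathcal Q$ and $\mathcal M_n$, $n\ge2$, have norm at most $C\lambda$ from $\|\cdot\|_*$ to $L^2$. Subtracting the equations in (13) gives
$$\mu-m+\mathcal R(\alpha(\mu-m))=\mathcal Q(\alpha\mu)+\sum_{n\ge2}\mathcal M_n(\alpha^n\mu).$$
With (14), this yields $\|\mu-m-\mathcal Q\alpha\|_2\le C\lambda\varepsilon^2$. Therefore
$$J=\frac{\mu(\alpha\varphi^2)-\langle\alpha\varphi^2,\mathcal Q\alpha\rangle+O(\lambda\varepsilon^3)}{\mu(\varphi^2)-\langle\varphi^2,\mathcal Q\alpha\rangle+O(\lambda\varepsilon^2)}.$$
By (12), (16) and (17), the four integrals are all within $C\lambda\varepsilon^3$ of their means, with probability at least $9/10$.

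By (15), $J_0=\mathbb E\mu(\alpha\varphi^2)$ does not depend on $l$. In the other three means, $\varphi^2=1+\cos4\pi x_1$ is integrated against a $1/N$-periodic function, so it can be replaced by $1$. The numerator being $O(\varepsilon)$, we get with probability at least $9/10$
$$J=J_0-\mathbb E\langle\alpha^0,\mathcal Q\alpha^0\rangle+O(\lambda\varepsilon^3).\tag{18}$$
Here $\alpha^0$ is the field with $U=0$, and we used $\|\alpha-\alpha^0\|_*\le C\varepsilon^2$.

*Fifth step: separation.* Constants in the two bounds below do not depend on $M$. Write $\alpha^0=\operatorname{Re}(e^{i\nu^{(l)}\cdot x}A)$, where $\nu^{(l)}=2\pi MNe_l$ and $A=\varepsilon\psi(y)e^{i\omega_j}$ on cell $j$. Then $\|A\|_2=\varepsilon\|\psi\|_2$ and $\|\nabla A\|_2\le C\varepsilon N$. Put $\lambda_M=\min(hM^2N^2,1)\ge\lambda$.

For $l=2$, we have $|\nu_1|\le|\nu-\nu^{(2)}|$ and $|\nu_1|/|\nu|\le|\nu-\nu^{(2)}|/|\nu^{(2)}|$. The symbol of $\mathcal Q$ is thus at most $C\min(h,(MN)^{-2})|\nu-\nu^{(2)}|^2$, and
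$$\langle\alpha^0,\mathcal Q\alpha^0\rangle\le CM^{-2}\lambda_M\varepsilon^2.$$

For $l=1$, let $\mathcal B$ be the ball with center $\nu^{(1)}$ and radius $MN$. The squared Fourier coefficients of $e^{i\nu^{(1)}\cdot x}A$ outside $\mathcal B$ sum to at most $C\varepsilon^2/M^2$. Since $\mathcal B$ and $-\mathcal B$ are disjoint, those of $\alpha^0$ inside $\mathcal B$ sum to at least $\varepsilon^2/C$ when $M$ is large. On $\mathcal B$ the symbol is at least $\lambda_M/C$, so
$$\langle\alpha^0,\mathcal Q\alpha^0\rangle\ge\lambda_M\varepsilon^2/C.$$

Fix $M$ so that these two bounds differ by at least $\lambda\varepsilon^2/C$. Then choose $\kappa$ small enough for the previous steps, and so that the remainder in (18) is less than a quarter of this gap. The two priors now concentrate $J$ on intervals at distance of order $\lambda\varepsilon^2$, while the sample laws are within total variation $1/4$. Le Cam's method gives a risk of at least $\lambda^2\varepsilon^4/C$, which proves (i). □

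# B Technical lemmas

## B.1 Proof of Lemma 3.1

The density $m_c$ solves $\operatorname{div}(a\nabla m+(\operatorname{div}a-b)m)=0$. Harnack's inequality [7, Theorem 8.20] gives its two-sided bound.

The Calderón–Zygmund estimate [7, Theorem 9.11] gives $\|u\|_{W^{2,p}}\le C(\|L_cu\|_p+\|u\|_p)$. By the strong maximum principle, the kernel of $L_c$ consists of constants. The coefficients range over a compact subset of $C^2$, so the usual compactness argument removes $\|u\|_p$ when $\int u=0$. With the Fredholm alternative, this bounds $G_c$ on every $L^p$. The bound for $G_c^*$ follows by duality.

If $L_cu=g-m_c(g)$, then $L_{c'}u=g+(c'-c)\cdot G_cg-m_c(g)$. This proves (3), since $G_{c'}$ vanishes on constants. Differentiating the equation in $x$, and then taking adjoints, gives
$$\partial G_cg=G_c(\partial g-\partial c\cdot G_cg),\qquad\partial G_c^*g=G_c^*(\partial g-\partial c\;G_c^*g).$$
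Both operators are therefore bounded on $W^{1,p}$ and $W^{2,p}$, and by interpolation on $B^1_{p,\infty}$. For $t\le s-1$, multiplication by $\partial c$ is bounded on $B^t_{p,\infty}$ by (1). The same identities then pass from $t$ to $t+1$, up to $s$. □

## B.2 Proof of Lemma 3.2

View $\mu=\mu_h$ as a periodic function on $\mathbb R^d$. It is smooth, being a mixture of Gaussian densities with uniformly positive covariances. Fix $x_0$ and $N\ge1$. Let $\varsigma(\eta)=\vartheta(\eta)-\vartheta(2\eta)$, which is supported in $1/2\le|\eta|\le2$.

*First step: freezing the coefficients.* Let $q(c,\eta)$ be a smooth symbol. Suppose that its derivatives of every order, including zero, are $O(\kappa)$ for admissible values of $c$ and for $\eta$ in this annulus. Set
$$\Theta(x,z)=(2\pi)^{-d}\int e^{iz\cdot\eta}\varsigma(\eta)q(c(x),\eta)\,d\eta,\qquad I[q]=\int\mu\Big(x_0+\frac zN\Big)\Theta\Big(x_0+\frac zN,z\Big)dz.$$
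The derivatives of $\Theta$ in $x$ up to order $s$ are Schwartz functions of $z$, with seminorms $O(\kappa)$.

Expand $\Theta$ in its first argument at $x_0$, to order $s-1$. The remainder contributes at most $C\kappa N^{-s}\|\mu\|_\infty$. A term of order $j$ is $N^{-j}$ times a function of $z$ with $L^1$ norm $O(\kappa)$ and spectrum in the annulus. Its integral against $\Pi_{N/4}\mu(x_0+z/N)$ vanishes. Hence
$$|I[q]|\le C\kappa\big(N^{-\iota}\|(1-\Pi_{N/4})\mu\|_\infty+N^{-s}\|\mu\|_\infty\big),\tag{19}$$
where $\iota=0$ in general, and $\iota=1$ if $q(c(x_0),\cdot)=0$.

*Second step: regularity of $\mu$.* Put $\tau=hN^2$ and $\ell(c,\eta)=\eta^\top a\eta-ib\cdot\eta/N$. On the annulus, $\operatorname{Re}\ell\ge1/C$. At frequency $N\eta$, the symbol of $P_h$ is $e^{-\tau\ell(c(x),\eta)}$.

By periodization, $\int_{\mathbb R^d}\mu\,(u-P_hu)=0$ for every Schwartz function $u$. Choose
$$\hat u(N\eta)=\frac{e^{-iN\eta\cdot x_0}\varsigma(\eta)}{1-e^{-\tau\ell(c(x_0),\eta)}}.$$
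This gives $I[q_1]=0$ for $q_1=(1-e^{-\tau\ell(c,\eta)})/(1-e^{-\tau\ell(c(x_0),\eta)})$.

The numerator and denominator of $q_1$, and their derivatives, are $O(\min(\tau,1))$. The denominator has modulus at least $\min(\tau,1)/C$. So (19) applies to $1-q_1$ with $\kappa=1$ and $\iota=1$. Since $I[1]=(\Pi_N-\Pi_{N/2})\mu(x_0)$,
$$\|(\Pi_N-\Pi_{N/2})\mu\|_\infty\le CN^{-1}\|(1-\Pi_{N/4})\mu\|_\infty+CN^{-s}\|\mu\|_\infty.$$
Summing over dyadic scales and iterating $s$ times yields $\|(1-\Pi_N)\mu\|_\infty\le CN^{-s}\|\mu\|_\infty$. Since $\|\Pi_N\mu\|_\infty\le CN^d$, a large fixed $N$ gives $\|\mu\|_\infty\le C$. Thus $\|\mu\|_{s,\infty}\le C$.

*Third step: the remaining bounds.* By invariance,
$$\langle w_h,\Delta u\rangle=\mu\big(h^{-1}(P_hu-u)-L_cu\big).$$
Choose the periodization of the function with $\hat u(\nu)=-e^{-i\nu\cdot x_0}\varsigma(\nu/N)/|\nu|^2$. Then
$$(\Pi_N-\Pi_{N/2})w_h(x_0)=I[q_2],\qquad q_2=-\frac{e^{-\tau\ell}-1+\tau\ell}{\tau|\eta|^2}.$$
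Applying (19) with $\kappa=\min(\tau,1)$ and $\iota=0$ proves (5).

Summing (5) gives $\|w_h\|_\infty\le Ch$. Then (4) and Lemma 3.1 give $\|\mu-m\|_2\le Ch$.

Finally, $m=1-G_c^*c$, so Lemma 3.1 with $p>d$ shows that $m$ is uniformly Lipschitz. So is $\mu$. Hence $\|\mu-m\|_\infty\to0$ as $h\to0$, uniformly on $\mathcal C$, which bounds $\mu$ below for small $h$. For the remaining $h$, the transition density on $\Omega$ is itself bounded below. □

## B.3 Proof of Lemma 3.3

By stationarity and the symmetry of $\xi_i$, the fraction in $B_i(u)$ has mean zero. Thus $\mathbb EB_i(u)=-\mu_{h_i}(L_cu)$, as claimed.

Drop the index, and put $D_\pm=hb(X)\pm\zeta$. Let $t\in(0,1]$ and $j\ge0$. Given $X=x$, the density of $X+tD_\pm$ at $x'$, weighted by $(1+|\xi|)^j$, is at most
$$C_j(t^2h)^{-d/2}\exp\big(-|x'-x|^2/(Ct^2h)\big).$$
Since $\mu_h\le C$, it follows that
$$\mathbb E\big[(1+|\xi|)^j|g(X+tD_\pm)|^p\big]\le C_j\|g\|_p^p.$$

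Now $|D_\pm|\le C\sqrt h(1+|\xi|)$. Taylor's formula with second-order integral remainder therefore bounds the $L^p$ norm of $B(u)$ by $C_p\|u\|_{W^{2,p}}$.

Expand instead with a fourth-order remainder. Up to order three, the terms odd in $\zeta$ cancel between $D_+$ and $D_-$. The terms $b\cdot\nabla u$ and $\zeta^\top D^2u\,\zeta/(2h)$ are subtracted in the definition of $B$. Every other term carries a factor $h$, which gives the bound $C_ph\|u\|_{W^{4,p}}$.

For $u=\Delta^{-1}\Pi_Ng$, these two Sobolev norms are at most $C_p\|g\|_p$ and $C_pN^2\|g\|_p$. □

## B.4 Derivatives of the functionals

**Lemma B.1.** *For (MB) and (MF), uniformly over $f\in\mathcal F_K$, we have*
$$\|D^j\nabla\Psi(f)[q_1,\dots,q_j]\|_2\le C\prod_i\|q_i\|_\infty\qquad(0\le j\le3),$$
$$\|D^j\nabla\Psi(f)[q_1,\dots,q_j]\|_{s,2}\le C\sum_i\|q_i\|_{s,\infty}\prod_{l\ne i}\|q_l\|_\infty\qquad(1\le j\le3).$$
*Moreover, $\nabla\Psi(f)$ is a continuous function.*

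*Proof.* Both functionals have the form $\int\Phi_0+\langle\Phi_1,G_cF_c\rangle$, with $c=c(f)$. For (MB), take $\Phi_0=0$ and $\Phi_1=(f_3I,0)$. For (MF), take $\Phi_0=F_c$ and $\Phi_1=-c$.

By (3), $G_c$ depends smoothly on $c$ as an operator on each $L^p$. Its derivative, and that of its adjoint, in a direction $\dot c$ are
$$g\mapsto-G_c(\dot c\cdot G_cg),\qquad g\mapsto-G_c^*(\dot c\;G_c^*g).\tag{20}$$
Consequently,
$$\nabla\Psi=\partial_f\Phi_0+(\partial_f\Phi_1)^\top G_cF_c+(G_c^*\Phi_1)\,(\partial_fc)^\top(\chi-G_cF_c).$$

Call a multilinear map *tame* if it satisfies the two bounds of the lemma with every exponent $p\in[2,\infty)$ in place of $2$. Call a function tame if it is bounded in each of the corresponding spaces $B^s_{p,\infty}$.

The identity map is tame. So are $\chi$, and $F_c,c,\Phi_0,\Phi_1$ together with their pointwise derivatives in $f$. By Hölder's inequality and (1), a pointwise product of tame maps in disjoint sets of arguments is tame. By Lemma 3.1, applying $G_c$ or $G_c^*$ preserves tameness.

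By (20), $\nabla\Psi$ and each of its derivatives are finite sums of expressions built by these operations, so they are tame. Continuity of $\nabla\Psi$ follows from Sobolev embedding with $p>d$. □
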